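# A 17/15-Approximation Algorithm for the Maximum 3-Cover Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum 3-cover problem asks for at most $w$ sets, from a given collection of sets of size at most 3, that together cover as many elements as possible. The problem is APX-hard, and the best approximation ratio known for it has been the $6/5$ of Caragiannis and Monaco. We give a deterministic polynomial-time $17/15$-approximation algorithm. More precisely, for every fixed $\varepsilon>0$ we obtain the ratio $\rho+\varepsilon$, where $\rho=(93-6\sqrt3)/73<1.1317$. The algorithm is a local search with exchanges of constant size and a slight bias towards sets of size 3. Its analysis is nearly tight, since the algorithm has local optima of ratio $53/47>1.1276$.

## 1 Introduction

An instance of the maximum cover problem consists of a ground set $V$, a collection $\mathcal S$ of subsets of $V$, and a positive integer $w$. A solution consists of at most $w$ sets of $\mathcal S$. Its *benefit*, which is to be maximized, is the number of elements it covers. In maximum $k$-cover, every set has at most $k$ elements. We may assume that $\mathcal S$ is closed under subsets and that every element belongs to some set.

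For sets of unrestricted size, the greedy algorithm has ratio $\frac{e}{e-1}$, and Feige [8] proved that this is optimal unless P = NP. At the other extreme, maximum 2-cover reduces to maximum matching. The first hard case is $k=3$, which inherits APX-hardness from 3-set packing [10]. For this case, pipage rounding [1] gives ratio $27/19$. The technique of Caragiannis [3] gives $18/13$ for the greedy algorithm, and $9/7$ if the sets of size 2 are chosen by a matching computation. Caragiannis and Monaco [4] obtained $6/5$ by repairing a large packing of 3-sets with two kinds of local changes. To the best of our knowledge, their bound has not been improved.

The guarantees known for related problems do not by themselves give a better ratio. Suppose that $V$ can be partitioned into $w$ 3-sets of $\mathcal S$. Cygan's algorithm for 3-set packing [6], which improves on that of Hurkens and Schrijver [9], guarantees about $3w/4$ disjoint 3-sets. Completing them with 1-sets gives benefit $5w/2$, which is again ratio $6/5$. The $4/3$-approximation of Duh and Fürer [7] for 3-set cover allows a cover by $w/3$ 3-sets and $w$ 2-sets, and the best $w$ of these cover only $7w/3$ elements. The difficulty is to balance 3-sets against 2-sets under the bound $w$.

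Caragiannis and Monaco suggested local search over solutions with $w$ sets as a promising approach, but noted that it appears difficult to analyze. We analyze such an algorithm and show that, for every fixed $\varepsilon>0$, it achieves in polynomial time the ratio $\rho+\varepsilon$, where
$$\rho=\frac{93-6\sqrt3}{73}=1.13161\ldots<\frac{17}{15}.$$
Thus the guaranteed fraction of the optimum rises from $83.3\%$ to more than $88.3\%$. An example shows that $\rho$ is within $0.004$ of the best bound that can be proved for this algorithm.

The analysis first replaces the bound $w$ by a price per set. It then describes the best tree-shaped exchanges by messages that are passed between the sets of the algorithm and those of an optimal solution. Finally, it turns the messages into a flow, using a nonlinear function, and bounds the flow that each set can absorb.

Several of these ingredients have precedents. Local search with a modified objective is the non-oblivious local search of Khanna et al. [11]. Pricing a budget is Lagrangian relaxation (see, e.g., [2]). Chaplick et al. [5] combined unbalanced exchanges into balanced ones for geometric coverage problems. The message recursion is of the max-product type. Wang, Yu, and Yu [12] recently used such a recursion, with averaging over its depth, in their $(3/2+\varepsilon)$-approximation for weighted 3-set packing. Our Lemma 3 and the averaging that follows it are counterparts of their argument. The main new ingredients here are the flow function, the inequalities it satisfies (Lemma 4), and an accounting that works for every price.

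The paper is organized as follows. Section 2 introduces the local search algorithms that we consider and shows what they cannot achieve. Section 3 describes our algorithm. Section 4 states and proves the main result.

## 2 Limitations of Local Search Algorithms

A *packing* is a collection $\mathcal A$ of disjoint 2-sets and 3-sets of $\mathcal S$. It is *feasible* if $|\mathcal A|\le w$. We write $\operatorname{cov}(\mathcal A)$ for the number of elements it covers. For a *price* $\lambda$, let
$$\Phi_\lambda(\mathcal A)=\operatorname{cov}(\mathcal A)-\lambda|\mathcal A|.$$
A *$t$-exchange* removes at most $t$ sets and inserts at most $t$ sets. A feasible packing is *$(\lambda,t)$-stable* if no $t$-exchange turns it into a feasible packing with larger $\Phi_\lambda$. Completing a feasible packing with 1-sets either covers all of $V$ or gives benefit $\Phi_1(\mathcal A)+w$. So $\lambda=1$ corresponds to plain local search, and larger prices favor 3-sets.

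We compare two packings $\mathcal A$ and $\mathcal O$ through their *exchange graph* $H$. This bipartite multigraph has a node for each set of $\mathcal A$ and a separate node for each set of $\mathcal O$. Each element covered by both packings is an edge between the two sets that contain it. All degrees are at most 3. For $o\in\mathcal O$, let $u(o)$ be the number of elements of $o$ not covered by $\mathcal A$. Define node costs by
$$c_\lambda(a)=|a|-\lambda\quad(a\in\mathcal A),\qquad c_\lambda(o)=\lambda-u(o)\quad(o\in\mathcal O).$$
For a node set $U=X\cup Y$ with $X\subseteq\mathcal A$ and $Y\subseteq\mathcal O$, let $E(U)$ be the set of edges inside $U$, and put
$$g_\lambda(U)=|E(U)|-\sum_{v\in U}c_\lambda(v),\qquad \Delta(U)=|Y|-|X|.$$
Replacing $X$ by $Y$ changes the number of covered elements by $|E(U)|+\sum_{o\in Y}u(o)-\sum_{a\in X}|a|$, and the number of sets by $\Delta(U)$. Hence the *gain* $g_\lambda(U)$ is the resulting change in $\Phi_\lambda$, where we apply the definition of $\Phi_\lambda$ also to overlapping sets.

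**Theorem 1.** *For every $t$ and every $\lambda\in[1,7/5]$, there are arbitrarily large instances with a $(\lambda,t)$-stable packing of $w$ sets whose benefit is $47/53$ of the optimum.*

*Proof.* We construct the exchange graph first. Call nodes of degree 3 *heavy* and nodes of degree 2 *light*. We use two gadgets made of heavy nodes.

- The first gadget is a path $a,m,a'$ with $m$ on the $\mathcal O$-side, in which each of $a,a'$ has two further neighbors, called *outer* nodes. Its five $\mathcal O$-nodes have nine free edge ends. We take four copies and join the 36 free ends in pairs through 18 light $\mathcal A$-nodes.
- The second gadget has two $\mathcal O$-nodes $z,z'$ joined by three internally disjoint paths $z,a,m,a',z'$, in which each $m$ has one further *outer* neighbor. Its nine $\mathcal A$-nodes have twelve free edge ends. We take three copies and join the 36 free ends in pairs through 18 light $\mathcal O$-nodes.

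Each side now has 35 heavy and 18 light nodes. It is a standard fact that every finite multigraph has finite covering graphs of arbitrarily large girth. Let $H$ be an $N$-fold cover of girth greater than $2t$, with $N$ as large as we wish. The elements are the edges of $H$, together with one private element for each light $\mathcal O$-node. Each node is the set of its elements, $\mathcal S$ consists of all subsets of these sets, and $w=53N$. Then $\mathcal A$ covers $141N$ elements and $\mathcal O$ covers all $159N$.

Give each node $v$ the threshold $5(c_{7/5}(v)-1)$. Assign a number to each direction of each edge as in the following table.

| Gadget | Node | Threshold | Neighbors | Received | Sent |
|---|---|---|---|---|---|
| 1 | light | $-2$ | any | 0, 0 | 2, 2 |
| 1 | outer | 2 | light, light, $a$ or $a'$ | 2, 2, 0 | 0, 0, 2 |
| 1 | $a,a'$ | 3 | outer, outer, $m$ | 2, 2, 1 | 0, 0, 1 |
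| 1 | $m$ | 2 | $a$, $a'$, light | 1, 1, 2 | 1, 1, 0 |
| 2 | light | $-3$ | any | 0, 0 | 3, 3 |
| 2 | outer | 3 | light, light, $m$ | 3, 3, 0 | 0, 0, 3 |
| 2 | $m$ | 2 | outer, $a$, $a'$ | 3, 0, 0 | 0, 1, 1 |
| 2 | $a,a'$ | 3 | light, $m$, $z$ or $z'$ | 3, 1, 0 | 0, 0, 1 |
| 2 | $z,z'$ | 2 | any | 1, 1, 1 | 0, 0, 0 |

The number that a node sends on an edge is nonnegative. It is also at least the sum received on the other edges minus the threshold of the node. Now root a subtree $T$ of $H$ at a node $v$. By induction from the leaves, the negated sum of the thresholds in $T$ is at most the total received by $v$ minus the threshold of $v$. By the table, this is at most 3. That is, $5(g_{7/5}(T)+1)\le3$ for every induced subtree $T$. Hence every node set that induces a forest has $g_{7/5}\le0$.

Let a feasible packing $\mathcal A'$ arise from $\mathcal A$ by a $t$-exchange. Replace each inserted set by a member of $\mathcal A$ or $\mathcal O$ that contains it, and delete repetitions. This does not decrease $\Phi_{7/5}$, and it gives a collection $(\mathcal A\setminus X)\cup Y$ with $|X|,|Y|\le t$. Since $X\cup Y$ induces a forest, $\Phi_{7/5}(\mathcal A')\le\Phi_{7/5}(\mathcal A)$. Since $|\mathcal A'|\le w=|\mathcal A|$, the same inequality holds for every price $\lambda\le7/5$. □

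This proof suggests the plan of our analysis. Stability was certified by a price, possibly larger than that of the algorithm, and by numbers sent along the edges. We will show that every stable packing has an approximate certificate of this kind, and that the certificate forces a large benefit.

## 3 The Algorithm

The algorithm has two constant parameters: a positive integer $t$ and a rational number $\theta$ with
$$4-2\sqrt3\le\theta\le 6/11.$$
In particular, $\theta>8/15$. The algorithm uses the price
$$\lambda_0=\frac{1+2\theta}{1+\theta}\in(1,7/5).$$
Up to scaling, $\Phi_{\lambda_0}$ gives weight 1 to each 2-set and weight $2+\theta$ to each 3-set.

**A.** Set $\mathcal A=\emptyset$.

**B.** While some $t$-exchange turns $\mathcal A$ into a feasible packing with larger $\Phi_{\lambda_0}$, perform it.

**C.** Add uncovered elements as 1-sets until $w$ sets are used or $V$ is covered.

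**D.** Enumerate all solutions with at most $\min\{t,w\}$ sets. Return the best among these and the solution of step C.

If $\theta=p/q$, then $(p+q)\Phi_{\lambda_0}$ is an integer between 0 and $(p+q)|V|$. So step B makes $O(|V|)$ exchanges, and the total running time is $|V|^{O(t)}$. Step D serves only to solve instances with a small optimum exactly.

Step B can reach any stable packing by inserting its sets one at a time. By Theorem 1, the ratio of the algorithm is therefore at least $53/47$ if the exchanges are chosen arbitrarily.

## 4 Analysis of the Algorithm

Fix an optimal solution whose sets are disjoint and nonempty. Let $b_i$ be its number of $i$-sets, so that $\mathrm{OPT}=3b_3+2b_2+b_1$ and $b_1+b_2+b_3\le w$. Let $J\ge3$ be an integer, let $r=3\cdot2^{J+1}$, and assume that $t\ge2r^2$. We will prove that the solution of step C satisfies
$$\mathit{benefit}\ \ge\ \frac{3+2\theta}{3+3\theta}\,\mathrm{OPT}-O\!\left(\frac{\mathrm{OPT}}{J}+r^3\right).\tag{1}$$
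Throughout this section, the constants in the $O$-notation are absolute.

The ratio $(3+3\theta)/(3+2\theta)$ equals $\rho$ at $\theta=4-2\sqrt3$. Given $\varepsilon>0$, choose $\theta$ so that this ratio is less than $\rho+\varepsilon$. Then choose $J$, and finally $t$, so large that (1) gives ratio at most $\rho+\varepsilon$ whenever $\mathrm{OPT}>t$. If $\mathrm{OPT}\le t$, step D finds an optimal solution. Thus (1) implies our main result.

**Theorem 2.** *For every fixed $\varepsilon>0$, the maximum 3-cover problem has a deterministic polynomial-time approximation algorithm with ratio $\frac{93-6\sqrt3}{73}+\varepsilon$. In particular, it has a polynomial-time $17/15$-approximation algorithm.*

From now on, $\mathcal A$ is the packing at the end of step B, $\mathcal O$ consists of the optimal 2-sets and 3-sets, and $H$ is their exchange graph. Its edge set $E$ satisfies $|E|\le\mathrm{OPT}$. If step C covers $V$, then (1) is trivial. We therefore assume that
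$$\mathit{benefit}=\operatorname{cov}(\mathcal A)+w-|\mathcal A|.$$

The proof of (1) has four parts. In Section 4.1, we associate a price $\lambda$ with $\mathcal A$ and settle the case $\lambda>2$ (Lemma 2). In Section 4.2, we reduce (1) to a bound on the total *excess* of the nodes of $H$ (Lemma 5). We prove this bound for $3/2\le\lambda\le2$ in Section 4.3 (Lemma 6), and for $\lambda<3/2$ in Section 4.4 (Lemma 7).

### 4.1 The Price of a Set and an Easy Case

Call a set of nodes *small* if it has at most $r$ members. The first lemma removes the constraint on the number of sets, at the expense of a constant number of exceptional nodes.

**Lemma 1.** *There are a price $\lambda\ge\lambda_0$ and a set $Z$ of at most $3r^3$ nodes such that $g_\lambda(U)\le0$ for every small set $U$ disjoint from $Z$. Moreover, $\lambda=\lambda_0$ or $|\mathcal A|>w-r$.*

*Proof.* We first observe that
$$g_{\lambda_0}(U)\le0\quad\text{whenever } |U|\le t \text{ and } \Delta(U)\le w-|\mathcal A|.\tag{2}$$
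Indeed, write $U=X\cup Y$ as before and replace $X$ by $Y$. From each inserted set, delete the elements covered by $\mathcal A\setminus X$. Then discard the inserted sets that have fewer than two elements left, which cannot decrease $\Phi_{\lambda_0}$ because $\lambda_0>1$. This is a $t$-exchange that gives a feasible packing and increases $\Phi_{\lambda_0}$ by at least $g_{\lambda_0}(U)$. So (2) follows from stability.

If $|\mathcal A|\le w-r$, take $\lambda=\lambda_0$ and $Z=\emptyset$. Otherwise, let $\lambda\ge\lambda_0$ be the least number for which there are no $2r^2$ disjoint small sets, each with $\Delta>0$ and $g_\lambda>0$. This number exists because there are finitely many node sets, and the gain of a set with $\Delta>0$ is a decreasing affine function of the price.

By (2), no small set with $\Delta=0$ has positive gain, since its gain does not depend on the price. We claim that there are no $r^2$ disjoint small sets, each with $\Delta<0$ and $g_\lambda>0$. For $\lambda=\lambda_0$, this follows from (2).

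Suppose that $\lambda>\lambda_0$ and that the claim fails. Then $r$ of these sets have the same value $\Delta=-i$, where $1\le i\le r$, and they contain at most $r^2$ nodes in total. By the minimality of $\lambda$, there are $2r^2$ disjoint small sets with $\Delta>0$ and $g_\lambda\ge0$. At least $r^2$ of them avoid those nodes, and $r$ of these have the same value $\Delta=i'$, where $1\le i'\le r$. Let $U$ be the union of $i'$ sets of the first kind and $i$ sets of the second kind. Then $|U|\le2r^2\le t$ and $\Delta(U)=0$. The gain of a disjoint union is at least the sum of the gains, so $g_{\lambda_0}(U)=g_\lambda(U)>0$. This contradicts (2) and proves the claim.

Now take a maximal family of disjoint small sets with $g_\lambda>0$ and $\Delta>0$, and another with $g_\lambda>0$ and $\Delta<0$. The union $Z$ of all these sets has at most $3r^3$ nodes and meets every small set with $g_\lambda>0$. □

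We fix $\lambda$ and $Z$ as in Lemma 1.

**Lemma 2.** *If $\lambda>2$, then (1) holds.*

*Proof.* A 2-set $a\in\mathcal A$ has $g_\lambda(\{a\})=\lambda-2>0$, so it belongs to $Z$. Also $|\mathcal A|>w-r$. Hence $\operatorname{cov}(\mathcal A)\ge3(w-r)-|Z|\ge\mathrm{OPT}-O(r^3)$. □

### 4.2 Messages, Loads, and Quotas

Assume from now on that $\lambda\le2$. Put
$$M=\max\{\lambda-1,\,2-\lambda\},\qquad \mu=\frac{\lambda-1}{M},\qquad \nu=\frac{2-\lambda}{M},\qquad s=\min\{\mu,\nu\}.$$
One of $\mu,\nu$ equals 1, the other equals $s\in[0,1]$, and $1/M=1+s$.

Let $c(v)=c_\lambda(v)$ for $v\notin Z$, and $c(v)=3$ for $v\in Z$. Since degrees are at most 3, Lemma 1 gives
$$|E(U)|\le\sum_{v\in U}c(v)\quad\text{for every small set }U.\tag{3}$$
In particular, all costs are nonnegative.

The *threshold* of a node is $h(v)=(c(v)-1)/M$. Its *deficiency* $k(v)$ is defined as follows. For $a\in\mathcal A$, it is the number of elements of $a$ not covered by $\mathcal O$. For $o\in\mathcal O$, it is $3-|o|$. Since $u(o)\le\lambda$ for $o\notin Z$, the nodes outside $Z$ are of the following kinds.

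| Node | Kind | $h(v)$ | $\deg(v)+k(v)$ |
|---|---|---|---|
| 3-set of $\mathcal A$ | heavy | $\nu$ | 3 |
| 2-set of $\mathcal A$ | light | $-\mu$ | 2 |
| $o\in\mathcal O$ with $u(o)=0$ | heavy | $\mu$ | 3 |
| $o\in\mathcal O$ with $u(o)=1$ | light | $-\nu$ | 2 |
| $o\in\mathcal O$ with $u(o)=2$ (only if $\lambda=2$) | degenerate | $-1$ | 1 |

Write $z^+=\max\{z,0\}$. We define the *message* $x_j(v,e)$ that a node $v$ receives in round $j$ over an incident edge $e$. Let $x_0(v,e)=0$. If $v'$ is the other endpoint of $e$, let
$$x_{j+1}(v,e)=\Big(\sum_{e'\ni v',\ e'\ne e}x_j(v',e')-h(v')\Big)^+.$$
By induction, the messages are nondecreasing in $j$. The *level* of $v$ in round $j$ is
$$\gamma_j(v)=\sum_{e\ni v}x_j(v,e)-h(v).$$
The next lemma makes no assumption on the girth of $H$.

**Lemma 3.** *In every round $j\le J$, all messages and all levels are at most $1+s$.*

*Proof.* Fix a node $v_0$, and let $B$ be the set of nodes at distance at most $J+1$ from it. The set $B$ is small, so (3) holds for all its subsets. By the fractional form of Hall's theorem, each edge of $E(B)$ can be split between its endpoints so that no node gets more than its cost. That is, there are numbers $z(v,e)\ge0$ with $z(v,e)+z(v',e)=1$ for each edge $e=vv'$ of $E(B)$, and $\sum_e z(v,e)\le c(v)$ for each $v\in B$.

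We show by induction on $j$ that $Mx_j(v,e)\le z(v,e)$ whenever $v$ is at distance at most $J-j$ from $v_0$. This is clear for $j=0$. Let $v$ be at distance at most $J-j-1$, and let $e=vv'$. The induction hypothesis applies to $v'$, so
$$Mx_{j+1}(v,e)\le\Big(\sum_{e'\ni v',\ e'\ne e}z(v',e')-c(v')+1\Big)^+\le1-z(v',e)=z(v,e).$$
It follows that $Mx_j(v_0,e)\le1$ and $M\gamma_j(v_0)\le c(v_0)-(c(v_0)-1)=1$ for all $j\le J$. □

There are $2|E|$ messages in each round, and each is at most 2. Hence there is a round $j\in\{2,\dots,J-1\}$ with
$$\sum_{v}\sum_{e\ni v}\big(x_{j+1}(v,e)-x_j(v,e)\big)\le\frac{4|E|}{J-2}.\tag{4}$$
We fix this round and write $x(v,e)=x_j(v,e)$ and $\gamma(v)=\gamma_j(v)$. The reply of $v$ over $e=vv'$ is
$$y(v,e)=(\gamma(v)-x(v,e))^+=x_{j+1}(v',e)\ \ge\ x(v',e).$$

We now turn the messages into a flow. For nonnegative arguments, define
$$\varphi(z)=\frac1{2-\min\{z,1\}},\qquad \psi(z)=z\varphi(z),\qquad F(x,y)=(x-y)\,\varphi(x+y).$$
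The *load* of a node $v$ is
$$L(v)=\sum_{e\ni v}F\big(x(v,e),y(v,e)\big).$$
The function $F$ is antisymmetric. So the loads would sum to zero if each reply $y(v,e)$ were replaced by $x(v',e)$. Also, $F$ is 2-Lipschitz in its second argument, because $\varphi\le1$, $0\le\varphi'\le1$ on $[0,1)$, and $\varphi$ is constant on $[1,\infty)$. By (4),
$$\sum_vL(v)\ge-\frac{8\,\mathrm{OPT}}{J-2}.\tag{5}$$
The following lemma bounds individual loads from above.

**Lemma 4.** *Let $x_1,\dots,x_n\ge0$ and let $h$ be real. Put $\gamma=\sum_ix_i-h$ and $L=\sum_iF(x_i,(\gamma-x_i)^+)$.*

*(a) If $n=2$ and $h\le0$, then $L\le-2\psi(-h)$.*

*(b) If $n=3$ and $0\le h\le1$, then $L\le\max\left\{\frac{3h}{4-h},\frac{3h-1}{1+h}\right\}$.*

*(c) If $\gamma\ge1$, then $L\le2h+(2-n)\gamma$.*

*Proof.* The $i$-th term of $L$ equals $\psi(x_i)$ if $x_i\ge\gamma$, and $(2x_i-\gamma)\varphi(\gamma)$ if $x_i\le\gamma$.

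(a) Here $x_1,x_2\le\gamma$ and $\gamma\ge-h$. Therefore $L=2h\varphi(\gamma)\le2h\varphi(-h)=-2\psi(-h)$.

(b) Let $f(z)=(2h-z)\varphi(z)$. This function equals $1-\frac{2-2h}{2-z}$ on $[0,1]$ and $2h-z$ on $[1,\infty)$, so it is nonincreasing. Note that $f(h/2)=\frac{3h}{4-h}$ and $\psi(h)=f(h)\le f(h/2)$.

If $\gamma\le0$, then $\sum_ix_i\le h$ and $L=\sum_i\psi(x_i)\le\psi(h)$. So let $\gamma>0$. Suppose that two of the numbers, say $x_1$ and $x_2$, exceed $\gamma$. Replace them by $x_1+x_2-\gamma$ and $\gamma$, which leaves $\gamma$ unchanged. Since $x_1+x_2-\gamma\le h\le1$ and $\psi$ is convex on $[0,1]$, this does not decrease $L$. After at most two such replacements, we may assume that $x_2,x_3\le\gamma$.

If also $x_1\le\gamma$, then $\gamma+h\le3\gamma$, and so $L=f(\gamma)\le f(h/2)$. Otherwise, write $x=x_1>\gamma$. Since $x_2+x_3=\gamma+h-x$ lies in $[0,2\gamma]$, we have
$$L=\psi(x)+2(h-x)\varphi(\gamma)\qquad\text{and}\qquad |x-h|\le\gamma<x.$$
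If $x\le h$, these relations give $x>h/2$ and $L\le f(x)\le f(h/2)$. If $x>h$, they give $L\le q(x)$, where $q(x)=\psi(x)-2\psi(x-h)$.

The slope of $\psi$ is 1 on $(1,\infty)$ and at least $1/2$ everywhere, so $q$ is nonincreasing on $[1,\infty)$. On $(h,1)$, the derivative
$$q'(x)=\frac2{(2-x)^2}-\frac4{(2-x+h)^2}$$
has the sign of $1+\frac h{2-x}-\sqrt2$, which is nondecreasing in $x$. Hence the maximum of $q$ on $[h,\infty)$ is $q(h)=\psi(h)$ or $q(1)=\frac{3h-1}{1+h}$.

(c) In each term the two arguments of $F$ sum to at least $\gamma\ge1$. So the term equals $x_i-(\gamma-x_i)^+\le2x_i-\gamma$. Summing over $i$ gives the claim. □

The threshold of a heavy node is 1 or $s$. For $h=1$, the bound in (b) equals 1. For $h=s$, it is at most
$$K=\frac{4\theta}{2-s}-1>0.$$
Indeed, the inequalities $\frac{3s}{4-s}\le K$ and $\frac{3s-1}{1+s}\le K$ are equivalent to
$$s^2-2\theta s+8\theta-4\ge0\qquad\text{and}\qquad s^2+(\theta-2)s+\theta\ge0,$$
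respectively. Both discriminants are positive multiples of $\theta^2-8\theta+4$, which is nonpositive in our range of $\theta$. This is the origin of the constant $4-2\sqrt3$.

Next we give each node a *quota*, against which its load will be measured. Let
$$(K_A,K_O)=\begin{cases}(1,K)&\text{if }\lambda<3/2,\\(K,1)&\text{if }\lambda\ge3/2,\end{cases}\qquad \alpha=\psi(\mu),\qquad\beta=\psi(\nu),\qquad \ell=2\alpha+\frac{2K_A-K_O}3.$$
For all $a\in\mathcal A$ and $o\in\mathcal O$, including those in $Z$, define
$$\begin{aligned}
\operatorname{base}(a)&=K_A-(K_A+2\alpha)(3-|a|),&\operatorname{quota}(a)&=\operatorname{base}(a)+(K_O+2\beta)\,k(a),\\
\operatorname{base}(o)&=K_O-(K_O+2\beta)\,u(o),&\operatorname{quota}(o)&=\operatorname{base}(o)+\ell\,k(o).
\end{aligned}$$
The *excess* of a node $v$ is $L(v)-\operatorname{quota}(v)$.

**Lemma 5.** *If the sum of all excesses is at most $O(r^3)$, then (1) holds.*

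*Proof.* Put
$$\kappa=K_A+K_O+2\alpha+2\beta=\frac{4(1+\theta)}{2-s},\qquad \Lambda=\frac{2K_A+6\alpha}\kappa,\qquad R=1-\frac{K_A+K_O}{3\kappa}=\frac{3+2\theta}{3+3\theta}.$$
We have $\sum_ak(a)=\operatorname{cov}(\mathcal A)-|E|$, $\sum_ou(o)=3b_3+2b_2-|E|$, and $\sum_ok(o)=b_2$. Therefore
$$\begin{aligned}
\sum_v\operatorname{quota}(v)&=\kappa\operatorname{cov}(\mathcal A)-(2K_A+6\alpha)|\mathcal A|-(2K_O+6\beta)b_3-(K_O+4\beta-\ell)b_2\\
&=\kappa\big(\operatorname{cov}(\mathcal A)+\Lambda(b_2+b_3-|\mathcal A|)-R(3b_3+2b_2)\big).
\end{aligned}$$
By (5) and the hypothesis, this sum is at least $-O(\mathrm{OPT}/J+r^3)$. Since $\kappa\ge2$ and $b_2+b_3\le w-b_1$, we obtain
$$\operatorname{cov}(\mathcal A)+\Lambda(w-|\mathcal A|)\ge R(3b_3+2b_2)+\Lambda b_1-O(\mathrm{OPT}/J+r^3).\tag{6}$$

Clearly $\Lambda\le3$. If $\lambda\ge3/2$, then $\Lambda=\frac{2K+6}{K+3+2\psi(s)}\ge1$. If $\lambda<3/2$, then $\Lambda=\frac{1+s}{1+\theta}$ and $s=\frac{\lambda-1}{2-\lambda}\ge\theta$, with equality for $\lambda=\lambda_0$. Thus $\Lambda\ge1$ in both cases, and $\Lambda=1$ if $\lambda=\lambda_0$.

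If $\lambda>\lambda_0$, then $w-|\mathcal A|<r$ by Lemma 1. So in every case the left side of (6) is at most $\mathit{benefit}+2r$. The right side is at least $R\cdot\mathrm{OPT}-O(\mathrm{OPT}/J+r^3)$. □

To bound the excess of a node $v\notin Z$, we *pad* its list of received messages with $k(v)$ zeros. The level does not change, and each zero contributes $F(0,\gamma(v)^+)=-\psi(\gamma(v)^+)$ to the load. The padded load is at most $\operatorname{base}(v)$. For light and heavy nodes, this follows from Lemma 4(a) and (b), respectively. For a degenerate node we have $s=0$, so its level is exactly 1 by Lemma 3, and Lemma 4(c) bounds the padded load by $-1=\operatorname{base}(v)$. Consequently, for all $v\notin Z$,
$$L(v)\le\operatorname{base}(v)+k(v)\max\{1,\gamma(v)\}\le\operatorname{base}(v)+k(v)(1+s).\tag{7}$$

The coefficient $K_O+2\beta$ equals $K+2$ or $1+2\psi(s)$, and both are at least $1+s$. Also, the 3-sets of $\mathcal O$ have deficiency 0. So (7) shows that *outside $Z$, only 2-sets of $\mathcal O$ can have positive excess*. Finally, by Lemma 3, the excess of every node, including those of $Z$, is $O(1)$.

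### 4.3 The Case of a High Price

In this case the quotas also suffice for the optimal 2-sets.

**Lemma 6.** *If $3/2\le\lambda\le2$, then the sum of all excesses is at most $O(r^3)$.*

*Proof.* Here $\alpha=K_O=1$ and $K_A=K$. Since $s(2-s)\le1<8\theta/3$,
$$\ell=2+\frac{2K-1}3=1+\frac{8\theta}{3(2-s)}\ge1+s.$$
By (7), no node outside $Z$ has positive excess. The nodes of $Z$ contribute $O(r^3)$. □

### 4.4 The Case of a Low Price

It remains to consider $\lambda_0\le\lambda<3/2$. Now $\theta\le s<1$, and
$$\mu=s,\qquad\nu=\beta=K_A=1,\qquad\alpha=\psi(s),\qquad K_O=K.$$
Substituting into the definition of $\ell$ gives
$$\ell=1+\sigma,\qquad\text{where}\quad\sigma=\frac{2s-4\theta/3}{2-s}>0.$$
Some optimal 2-sets may now have positive excess. We offset it against nodes at distance at most two.

**Lemma 7.** *If $\lambda<3/2$, then the sum of all excesses is at most $O(r^3)$.*

*Proof.* Consider first a heavy node $o\in\mathcal O\setminus Z$. If $\gamma(o)\le1$, its excess is nonpositive by (7). If $\gamma(o)>1$, we apply Lemma 4(c) without padding. A 3-set has load at most $2s-1$ and quota $K$. A 2-set has load at most $2s$ and quota $K+1+\sigma$. In both cases,
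$$L(o)-\operatorname{quota}(o)\le2s-1-K=2s-\frac{4\theta}{2-s}<0,\tag{8}$$
where the last inequality holds because $s(2-s)\le1<2\theta$.

There are no degenerate nodes. So, outside $Z$, only the light 2-sets of $\mathcal O$ can have positive excess. We call them *leaves*. A leaf has degree 1 and threshold $-1$, so its neighbor receives the message 1 from it in every round from round 1 on. A leaf that receives the message $x$ has load $F(x,1)=x-1$ and quota $\sigma-1$. Its excess is therefore $x-\sigma$.

For each $a\in\mathcal A\setminus Z$ that is adjacent to a leaf, form a *group* consisting of $a$ and its adjacent leaves. These groups are disjoint. Fix one of them and put $\eta=(\gamma(a)-1)^+\le s$. The reply of $a$ to each of its leaves is $\eta$. So each leaf receives at most $\eta$ and has excess at most $\eta-\sigma$. If $\eta=0$, no member of the group has positive excess.

Suppose that $\eta>0$, and apply Lemma 4(c) to the padded messages of $a$. Each padded zero lowers the load by $\gamma(a)\le K_O+2\beta$, which is paid for by the deficiency term of the quota. Hence the excess of $a$ is at most $-2s+2\psi(s)$ if $a$ is light, and at most $(2-\gamma(a))-1=-\eta$ if $a$ is heavy. Since $\gamma(a)\le1+s<2$, a light node $a$ has only one leaf, and a heavy one has at most two. This leaves three cases.

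- *$a$ is light.* The excess of the group is at most
$$-2s+2\psi(s)+s-\sigma=\frac{4\theta}{3(2-s)}-s.$$
This is nonpositive, because $s(2-s)\ge\theta(2-\theta)\ge4\theta/3$.

- *$a$ is heavy and has one leaf.* The excess of the group is at most $-\eta+(\eta-\sigma)<0$.

- *$a$ is heavy and has two leaves.* The excess of the group is at most
$$\eta-2\sigma\le s-2\sigma=\frac{8\theta/3-2s-s^2}{2-s}.$$
For $s\ge3/5$ this is negative, since $8\theta/3\le16/11<39/25$. For $\theta\le s<3/5$ it is at most $2\theta/3-\theta^2\le1/12$.

Thus a group with positive excess belongs to the third case and has excess at most $1/12$. Such a group exists only if $s<3/5$.

Consider such a group. Since $\gamma(a)=1+\eta$, the node $a$ has a third edge $e$, with $x(a,e)=\eta>0$. Let $o\in\mathcal O$ be the other endpoint of $e$, and charge the excess of the group to $o$. Because $j\ge2$, we have $x(o,e)=(1+1-1)^+=1$. Moreover, $(\gamma(o)-1)^+=y(o,e)\ge x(a,e)>0$, so $\gamma(o)>1$.

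Suppose that $o\notin Z$. Then $o$ cannot be light, as its level would be at least $2>1+s$. So $o$ is heavy, and it belongs to no group. By (8) and $8/15<\theta\le s<3/5$, its excess is at most
$$\frac65-\frac{4\theta}{2-\theta}<\frac65-\frac{16}{11}<-\frac14.$$
At most three groups are charged to $o$, each with at most $1/12$. So the excess of $o$ remains negative after these charges are added.

The only positive contributions left come from the nodes of $Z$, the leaves adjacent to $Z$, and the groups charged to nodes of $Z$. There are $O(|Z|)=O(r^3)$ of them, and each is $O(1)$. □

Lemmas 2, 5, 6, and 7 establish (1) for every value of $\lambda$. This completes the proof of Theorem 2.
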